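# The Threshold for Scale-Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system is scale-invariant if the effect of multiplying its input by any positive constant can be cancelled by changing the initial condition. Lang derived an integral-feedback normal form from invariance under such a one-parameter Lie group. Here, we determine how far this hypothesis can be weakened. We consider analytic, accessible and observable single-input systems with $n$ states and a contractible state space. For these, invariance under $n+2$ multiplicatively independent scalings and their inverses implies invariance under all scalings. The number $n+2$ is optimal for every $n$: we give explicit systems which are invariant under $n+1$ prescribed independent scalings, but admit the normal form near no state. More generally, a proper subgroup of the scalings of rank $r$ is the exact invariance group of a system in this class if and only if it is finitely generated with $r\le n+1$, or has $r\le n-1$. The same holds for translations. Without contractibility, every countable subgroup occurs with three states.

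## I. Introduction

Several sensory and signaling networks respond to relative rather than absolute changes of their input. This property, called fold-change detection or scale-invariance, was first defined for systems with a globally asymptotically stable steady state [7], [17]. Later definitions admit other input transformations [16] and drop the steady-state requirement [13]. They only ask that some change of the initial condition compensates the transformation, and thus also cover multistable and oscillatory systems.

Shoval, Alon and Sontag showed that an irreducible analytic system is invariant exactly when every input transformation is accompanied by a symmetry of its equations [16]. This holds for arbitrary sets of transformations. For one-parameter Lie groups, Lang obtained a normal form in which an integrator estimates the applied transformation, while the rest of the system sees only the corrected input [12]. Related decompositions go back to Grizzle and Marcus [9]. Lang's derivation needs an infinitesimal generator, and hence a continuum of transformations.

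These results leave open how much of this continuum has to be assumed. The scalings by 2 and 3 generate a dense group, so one might expect them to suffice. However, the compensating initial conditions need not converge when the scalings do. In this article, we show that the answer depends on the number $n$ of states. For irreducible analytic systems on contractible state spaces, such as $\mathbb R^n$ or the positive orthant, $n+2$ independent scalings and their inverses force scale-invariance, whereas $n+1$ do not. We obtain this threshold from a classification of all groups of scalings that can occur.

We are not aware of earlier work on this question, but our proofs build on known ideas. Lemma 1 combines Sussmann's arguments for universal inputs and for the uniqueness of minimal realizations [19], [20], and Lemma 4 uses the observability rank analysis of [10]. The homological obstruction to proper actions on contractible manifolds is classical; see [1] for the resulting notion of action dimension, and [2] for its use on manifolds foliated by planes. Lemma 3 starts from the nested solid tori which realize subgroups of $\mathbb Q$ as 3-manifold groups [5]. We extend them to any finite rank and equip them with an analytic flow and first integral.

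## II. Background and Notation

We consider systems
$$\dot x=f(x,v),\qquad y=h(x), \tag{1}$$
with a scalar input $v\in\mathbb R$, a scalar output $y$, and an open connected state space $X\subseteq\mathbb R^n$, $n\geq1$. The maps $f$ and $h$ are analytic. All piecewise continuous inputs are admissible, and the solutions $\xi(t,x_0,v)$ are assumed to exist for all $t\ge0$. The definitions and lemmas below also apply when $X$ is a connected analytic manifold.

We write the input in the coordinate in which the transformations are $\pi_p(v)=v+p$, $p\in\mathbb R$. For scalings $u\mapsto e^pu$ of a positive input, this coordinate is $v=\log u$. As in [12], [13], the system is *invariant* with respect to $\pi_p$ if, for every $x_0$ and every input $v$, there is an $x_0'$ with
$$h(\xi(t,x_0,v))=h(\xi(t,x_0',v+p))\quad\text{for all }t\ge0. \tag{2}$$

Invariance is preserved under composition. The numbers $p$ for which the system is invariant with respect to both $\pi_p$ and $\pi_{-p}$ therefore form a subgroup $\Gamma\subseteq\mathbb R$, the *invariance group*. The *rank* of a subgroup is the dimension of its span over $\mathbb Q$. We call transformations *independent* if their parameters are linearly independent over $\mathbb Q$. For example, scalings by distinct primes are independent.

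In our input coordinate, the normal form of [12] reads
$$\dot{\hat p}=h_e(z,v-\hat p),\qquad \dot z=f_z(z,v-\hat p),\qquad y=h_z(z). \tag{3}$$
The system *admits the normal form near a state* if it takes this form in analytic coordinates $(z,\hat p)$ on a neighborhood of that state. We only use (3) in this local sense.

The system is *accessible* if the Lie algebra generated by the fields $f(\cdot,v)$ has rank $n$ everywhere, and *observable* if any two distinct states give different outputs for some input. It is *irreducible* if it is both. Irreducibility is assumed in [16] and is also invoked in the proof in [12]. We use two standard consequences of accessibility [10], [18]:

- *Chow's theorem.* Any two states are joined by finitely many constant-input trajectory pieces, each traversed forward or backward.
- *Krener's lemma.* From every state, there are $n$ successive constant inputs such that the map from their durations to the final state is a local diffeomorphism at some positive durations.

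A *word* $w=(v_1,t_1)\cdots(v_k,t_k)$ is the piecewise constant input with values $v_i$ and durations $t_i\geq 0$. We write $w+q$ for the word with all values raised by $q$. The transition map $\Phi_w:X\to X$ is an injective local diffeomorphism, analytic in the state, the values and the durations. On $X\times\mathbb R$, define
$$y_w(x,q)=h(\Phi_{w+q}(x)),\qquad \Psi_w(x,q)=(\Phi_{w+q}(x),q),\qquad S_s(x,q)=(x,q+s).$$
Then $y_{w'}\circ\Psi_w=y_{ww'}$ and $y_w\circ S_s=y_{w+s}$.

We write $a\sim a'$ if $y_w(a)=y_w(a')$ for all words $w$. By continuous dependence on the input, $(x_0,0)\sim(x_0',p)$ means that (2) holds for all admissible inputs. For all $s$ and $w$,
$$a\sim a'\iff S_s a\sim S_s a'\iff \Psi_w a\sim\Psi_w a'. \tag{4}$$
Only the implication from the last relation to the first needs an argument, and it suffices to treat $w=(v,t)$. For every $w'$, the analytic function $s\mapsto y_{(v,s)w'}(a)-y_{(v,s)w'}(a')$ vanishes for $s\ge t$, and hence at $s=0$.

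In (2), the state $x_0'$ may depend on the input. The following version of the equivariance theorem of [13], [16] takes this into account.

**Lemma 1.** *Let (1) be irreducible. For every $\gamma\in\Gamma$ and $x\in X$, there is a unique state $\rho_\gamma(x)$ with $(x,0)\sim(\rho_\gamma(x),\gamma)$. The maps $\rho_\gamma$ form an action of $\Gamma$ by analytic diffeomorphisms, and*
$$f(\rho_\gamma(x),v+\gamma)=\frac{\partial\rho_\gamma}{\partial x}(x)f(x,v),\qquad h(\rho_\gamma(x))=h(x). \tag{5}$$

*Proof.* Fix $x$ and $\gamma$, and put $D_w(x')=y_w(x',\gamma)-y_w(x,0)$. Let $K\subset X$ be a closed coordinate cube. By Frisch's theorem, the ring of germs of analytic functions along $K$ is Noetherian [6]. Let $I_w$ be its ideal generated by the $D_{w'}$ with $w'$ a prefix of $w$, including $w$ itself.

Among the extensions of any given word, choose $w$ with $I_w$ maximal. Then $D_{ww'}\in I_{ww'}=I_w$ for all $w'$. By (4), every common zero $x'\in K$ of $I_w$ therefore satisfies $(x,0)\sim(x',\gamma)$.

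Cover $X$ by countably many cubes and perform this extension for each in turn, adding at least one unit of time at every step. This defines an admissible input. The state which (2) provides for this input lies in one of the cubes and is a common zero of the corresponding ideal. This proves existence.

Uniqueness follows from observability. Together with (4), it gives
$$\rho_0=\mathrm{id},\qquad \rho_{\gamma+\gamma'}=\rho_\gamma\circ\rho_{\gamma'},\qquad \rho_\gamma\circ\Phi_w=\Phi_{w+\gamma}\circ\rho_\gamma .$$
Given $x$, take $w$ from Krener's lemma. Varying its durations in the last identity shows that $\rho_\gamma$ is analytic near $\Phi_w(x)$. Hence $\rho_\gamma=\Phi_{w+\gamma}^{-1}\circ\rho_\gamma\circ\Phi_w$ is analytic near $x$. Differentiating the same identity with respect to time gives the first equation in (5), and the empty word gives the second. ∎

Conversely, (5) maps solutions to solutions and thus implies invariance.

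Given an action $\rho$ of a subgroup $G\subseteq\mathbb R$ on $X$, we call
$$\gamma\cdot(x,q)=(\rho_\gamma(x),q+\gamma)$$
the *joint action* on $X\times\mathbb R$. It is always free. It is *properly discontinuous* if every compact set meets its image under only finitely many group elements. In that case, the quotient is an analytic manifold of dimension $n+1$.

## III. The Threshold for Invariance

**Theorem 1.** *Let $n\geq1$, and let $G\ne\mathbb R$ be a subgroup of $\mathbb R$ of rank $r$. Then $G$ is the invariance group of an irreducible system (1) with $n$ states and a contractible state space if and only if*

1. *$G$ is finitely generated and $r\le n+1$, or*
2. *$G$ is not finitely generated and $r\le n-1$.*

*In both cases, the state space can be taken to be $\mathbb R^n$.*

The proof rests on three further lemmas. Lemma 2 turns a group action into a system, Lemma 3 provides the action for the second case, and Lemma 4 recovers a properly discontinuous action from a system.

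**Lemma 2.** *Let a subgroup $G\subset\mathbb R$ act on $X$ by analytic diffeomorphisms, with properly discontinuous joint action. Let $h$ be a nonconstant, analytic, $G$-invariant function on $X$. Then there is an analytic $f$ which satisfies (5) for all $\gamma\in G$ and has the following properties:*

- *(a) For every $x$, the vectors $f(x,v)$, $v\in\mathbb R$, span the tangent space.*
- *(b) The function $\phi=\frac{\partial h}{\partial x}f$ attains a global maximum on $X\times\mathbb R$, and its maximizers form a single orbit of $G$.*
- *(c) All solutions exist for all positive and negative times.*

*For every such $f$, the system is irreducible and its invariance group is $G$.*

*Proof.* We begin with the last claim. Property (a) gives accessibility, and (5) gives $G\subseteq\Gamma$. By (c), the maps $\Psi_w$ and $S_s$ are bijections. They commute with $G$, they and their inverses preserve $\sim$ by (4), and they generate a transitive group by Chow's theorem.

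Suppose that $a\sim a'$. Move both points by an element of this group which takes $a$ to a maximizer of $\phi$. Since $\phi=\partial_t y_{(0,t)}|_{t=0}$, equivalent points have the same value of $\phi$. The image of $a'$ is thus a maximizer as well, and (b) yields $a'\in G\cdot a$. For points with equal second coordinates, this is observability. For the pairs provided by Lemma 1, it gives $\Gamma\subseteq G$.

To construct $f$, put $M=(X\times\mathbb R)/G$. The fields satisfying (5) are the sections of the analytic subbundle of $TM$ tangent to the slices $X\times\{v\}$. We equip its smooth sections with the strong Whitney topology. Analytic sections are dense: embed $M$ analytically in a Euclidean space [8], approximate by analytic maps [11, Ch. 2], and project orthogonally onto the subbundle. It thus suffices to find a nonempty open set of smooth sections satisfying (a)–(c).

For (a), consider the $n\times(2n+1)$ matrix $(f,\partial_vf,\ldots,\partial_v^{2n}f)$. By (5), its rank is well defined on $M$. The matrices of rank less than $n$ form a closed finite union of submanifolds of codimension at least $n+2>\dim M$. By Thom's jet transversality theorem [11, Ch. 3], the sections for which the rank is $n$ everywhere form an open dense set. These satisfy (a).

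For (c), lift a complete Riemannian metric from $M$ to $X\times\mathbb R$, and let $|\cdot|_v$ be its restriction to $X\times\{v\}$. Since the slices are closed, $|\cdot|_0$ is a complete metric on $X$. For $j\in\mathbb N$, the functions
$$\lambda_j(x,v)=\max\{|\eta|_{v+s}:\ \eta\in T_xX,\ |\eta|_v=1,\ |s|\le j\}$$
are continuous and descend to $M$.

Choose a proper continuous function $\kappa:M\to[0,\infty)$, and a continuous $\varepsilon>0$ on $M$ with $\varepsilon\lambda_j\le1$ wherever $\kappa\ge j$. This is possible because these conditions are locally finite. Each $\varepsilon\lambda_j$ is then bounded. If $|f(x,v)|_v<\varepsilon$ everywhere, which is an open condition, then $|f(x,v)|_0$ is bounded on every $X\times[-j,j]$. This implies (c).

For (b), choose a chart of $M$ and a section $Y$ over it with $dh(Y)=1$. Multiply $Y$ by a nonnegative bump function with a unique, nondegenerate maximum, small enough for the bound $\varepsilon$ to hold. For this section, $\phi$ is the bump function. For all sufficiently close sections, $\phi$ is strictly concave on a fixed coordinate ball around the maximum, and is smaller outside the ball than at its center. Hence (b) and (c) hold on a nonempty open set, which meets the open dense set found for (a). ∎

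**Lemma 3.** *Let $G\subset\mathbb R$ have finite rank $r$ and not be finitely generated. Then $G$ acts on $\mathbb R^{r+1}$ by analytic diffeomorphisms which preserve a nonconstant analytic function and whose joint action is properly discontinuous.*

*Proof.* We construct the quotient manifold first, and then identify its universal cover with $\mathbb R^{r+1}\times\mathbb R$.

*Step 1: The pieces.* Regard $G$ as a subgroup of $W=G\otimes\mathbb R\cong\mathbb R^r$, and extend the inclusion $G\subset\mathbb R$ to a linear map $\ell:W\to\mathbb R$. By adjoining one element at a time, write $G$ as the union of lattices $G_0\subset G_1\subset\cdots$ in $W$, with $G_j/G_{j-1}$ cyclic of order $d_j\ge2$. Put $T_j=W/G_j$.

For $j\ge1$, choose a character $\chi_j$ of the torus $T_{j-1}$ which maps $G_j/G_{j-1}$ isomorphically onto the $d_j$-th roots of unity. Then $\chi_j^{d_j}$ is defined on $T_j$. For $(\tau,\zeta)\in T_j\times\mathbb C$, set
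$$\omega_j=\zeta^{d_j}-\chi_j(\tau)^{d_j},\qquad P_j=\{1/4<|\omega_j|<8\}.$$
For $j=0$, set $\omega_0=\zeta$, $\chi_0=1$ and $P_0=T_0\times\{|\zeta|<8\}$.

*Step 2: Gluing.* Let $j\geq 1$, abbreviate $d=d_j$ and $\chi=\chi_j(\tau)$, and use principal roots. The map
$$(\tau,\omega)\mapsto\big(\tau \bmod G_j,\ \chi\,(1+\omega\chi^{-d})^{1/d}\big)$$
is an analytic diffeomorphism from $T_{j-1}\times\{1/4<|\omega|<1/2\}$ onto the *inner collar* $\{1/4<|\omega_j|<1/2\}$ of $P_j$. Indeed, $\omega_j=\omega$ on the image, and the $d$ lifts of a point of $T_j$ give the $d$ distinct solutions $\zeta$. The coordinates $(\tau,\arg\omega,|\omega|)$ thus identify the inner collar with $T_{j-1}\times S^1\times(1/4,1/2)$.

On the *outer collar* $\{4<|\omega_j|<8\}$, put $\sigma=\zeta(1-\chi^d\zeta^{-d})^{1/d}$. Then $\sigma^d=\omega_j$, and the inverse substitution is $\zeta=\sigma(1+\chi^d\sigma^{-d})^{1/d}$. The coordinates $(\tau,\arg\sigma,|\omega_j|)$ thus identify the outer collar with $T_j\times S^1\times(4,8)$. For $j=0$, use $\sigma=\zeta$.

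Glue the outer collar of $P_{j-1}$ to the inner collar of $P_j$ by $(\tau,\theta,s)\mapsto(\tau,\theta,s/16)$, and call the result $M$. The functions $256^j|\omega_j|^2$ agree on the overlaps and define a function $h:M\to[0,\infty)$. Points with the same value of $h$ lie in a common piece, so $M$ is Hausdorff. Thus $M$ is an analytic manifold of dimension $r+2$, and $h$ is analytic and proper. The pullbacks of the constant 1-form $\ell$ from the tori also agree on the overlaps, and define a closed analytic 1-form $\alpha$.

*Step 3: An analytic flow.* Choose $\nu\in W$ with $\ell(\nu)=1$. The flow
$$(\tau,\zeta)\mapsto(\tau+s\nu,\ \chi_j(s\nu)\zeta)$$
preserves $|\omega_j|$. Its generator $V_j$ on $P_j$ therefore satisfies $dh(V_j)=0$ and $\alpha(V_j)=1$.

The differences $V_j-V_{j-1}$ form a cocycle in the sheaf $\mathcal F$ of analytic vector fields annihilated by $dh$ and $\alpha$. This sheaf is coherent, being the kernel of a morphism of coherent sheaves. By Cartan's Theorem B, every coherent sheaf on a real-analytic manifold has vanishing first cohomology [4], [8]. There are hence sections $Y_j$ of $\mathcal F$ over $P_j$ for which the fields $V_j-Y_j$ agree on the overlaps. They define an analytic field $V$ on $M$ with
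$$dh(V)=0,\qquad \alpha(V)=1.$$
Since $h$ is proper, $V$ is complete.

*Step 4: The universal cover.* Let $M_j=\{h\le36\cdot256^j\}$, a compact manifold with boundary $\{|\omega_j|=6\}$. The projections of the pieces, followed by the coverings $T_i\to T_j$, define a map $M_j\to T_j$. It is a submersion on $M_j$ and on its boundary, and hence a fiber bundle by Ehresmann's theorem.

Its fibers are closed discs. This is clear for $j=0$. For $j\geq 1$, a fiber arises from the disc $\{|\zeta^d-\chi^d|\le6\}$ by cutting out $d$ disjoint discs and filling the holes with the $d$ disc fibers of the preceding stage. Consequently $\pi_1(M_j)=G_j$, compatibly with the inclusions, and $\pi_1(M)=G$.

The universal cover $\widetilde M$ is thus the increasing union of the universal covers of the $M_j$, each a disc bundle over $W$. Their projections combine to a $G$-equivariant analytic map $\widetilde M\to W$. Let $q$ be its composition with $\ell$. Then $dq$ is the lift of $\alpha$, and $q(\gamma m)=q(m)+\gamma$.

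Put $X=q^{-1}(0)$. The lifted flow of $V$ increases $q$ at unit speed and commutes with $G$. Hence $(x,s)\mapsto e^{sV}(x)$ is an analytic diffeomorphism $X\times\mathbb R\to\widetilde M$. It identifies the deck action with the joint action of $\rho_\gamma=e^{-\gamma V}\circ\gamma$, which is therefore properly discontinuous. The lift of $h$ is invariant under $G$ and $V$, so its restriction to $X$ is nonconstant and invariant under $\rho$.

Finally, $X$ is an increasing union of open disc bundles over $\ker\ell\cong\mathbb R^{r-1}$, each diffeomorphic to $\mathbb R^{r+1}$. By the theorem of Brown and Stallings, such a union is itself diffeomorphic to $\mathbb R^{r+1}$ [14]. Diffeomorphic analytic manifolds are analytically diffeomorphic [8], [11, Ch. 2]. ∎

**Lemma 4.** *Let (1) be irreducible, and let $\rho$ be the action of Lemma 1.*

1. *If $\Gamma\ne\mathbb R$, the joint action is properly discontinuous. If $\Gamma$ is moreover dense, the system admits the normal form near no state.*
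2. *If $\Gamma=\mathbb R$, then $\rho$ is the flow of an analytic vector field $E$, and the system admits the normal form near every state at which $E\neq0$.*

*Proof.* For $a=(x,q)$, let
$$N(a)=\bigcap_w\ker dy_w(a)\subseteq T_xX\times\mathbb R,\qquad N_0(a)=N(a)\cap(T_xX\times\{0\}).$$
Neither space depends on $q$, because $y_w\circ S_s=y_{w+s}$. The argument for (4), applied to differentials, shows that $d\Psi_w$ maps $N(a)$ onto $N(\Psi_wa)$. Since $\Psi_w$ preserves $q$, the same holds for $N_0$. By Chow's theorem, both spaces have constant dimension.

If $N_0\ne0$, it locally contains a nonvanishing analytic vector field. Its integral curves consist of indistinguishable states, contrary to observability. Thus $N_0=0$, and $\dim N$ is either 0 or 1.

*Suppose that $\dim N=0$.* Choose countably many words $w_j$ whose differentials $dy_{w_j}$ span the cotangent space at every point. For sufficiently small weights $c_j>0$, the sum $\sum_jc_j(dy_{w_j})^2$ is a continuous Riemannian metric on $X\times\mathbb R$. It is $\Gamma$-invariant, because each $y_w$ is.

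Every point $a$ has a ball $B(a,4\delta)$ on which $n+1$ of the functions $y_w$ are coordinates. This ball contains no other point of the orbit of $a$, so distinct points of the orbit are at least $4\delta$ apart. For every $a'$, at most one $\gamma$ thus moves a point of $B(a,\delta)$ into $B(a',\delta)$. For compact $K$, finitely many products of such balls cover $K\times K$. Hence the action is properly discontinuous, and $\Gamma$ is countable.

*Suppose that $\dim N=1$.* Then $N$ is spanned by $(E(x),1)$, with $E$ analytic. All $y_w$ are constant along this field, so $(x,0)\sim(e^{sE}(x),s)$ for small $|s|$. Assume that $\Gamma$ is dense. Given $x$ and $p\in\mathbb R$, take $\gamma\in\Gamma$ sufficiently close to $p$. Then
$$(x,0)\sim\big(e^{(p-\gamma)E}(x),\,p-\gamma\big)\sim\big(\rho_\gamma(e^{(p-\gamma)E}(x)),\,p\big).$$
Hence $\Gamma=\mathbb R$, and uniqueness in Lemma 1 identifies $\rho$ with the flow of $E$. Where $E\ne0$, choose coordinates with $E=\partial/\partial\hat p$. As in [12], (5) then turns (1) into (3).

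Since $\Gamma=\mathbb R$ excludes $\dim N=0$, this proves the second claim. It also shows that a dense proper $\Gamma$ forces $\dim N=0$, so its joint action is properly discontinuous. If $\Gamma$ is not dense, it is discrete in $\mathbb R$, and the coordinate $q$ alone gives proper discontinuity.

Finally, suppose that (3) holds near $x$. For fixed input values and small durations, $y_w$ is unchanged when $\hat p$ and $q$ are raised by the same small amount. Thus $dy_w(x,0)$ annihilates $(\partial/\partial\hat p,1)$. By analyticity, this holds for all durations, so $\dim N=1$. This is impossible for a dense proper $\Gamma$. ∎

*Proof of Theorem 1.* For sufficiency, first let $G$ be finitely generated, with basis $\gamma_0,\ldots,\gamma_{r-1}$ and $r\le n+1$. Let $\gamma_0$ act trivially on $\mathbb R^n$, and let $\gamma_j$, $j\ge1$, add $2\pi$ to $x_j$. The joint action is generated by linearly independent translations of $\mathbb R^{n+1}$, so Lemma 2 applies with $h=\sin x_1$. This includes the trivial group.

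If $G$ is not finitely generated and $r\le n-1$, extend the action of Lemma 3 trivially to $\mathbb R^{r+1}\times\mathbb R^{n-r-1}$ and apply Lemma 2.

For necessity, let $X$ be contractible and $\Gamma=G$. By Lemma 4, $M=(X\times\mathbb R)/G$ is an $(n+1)$-manifold with contractible universal cover and fundamental group $G$. Its homology is therefore that of $G$. Since $G$ is torsion-free and abelian, [3, Thm. V.6.4] gives
$$H_k(M;\mathbb Z)\cong\Lambda^kG. \tag{6}$$
The right side is nonzero for every finite $k\le r$. Hence $r\le n+1$.

If $G$ is not finitely generated, $M$ is not compact. A connected noncompact $(n+1)$-manifold is homotopy equivalent to a complex of dimension at most $n$ [21]. Thus $H_{n+1}(M;\mathbb Z)=0$, which excludes $r=n+1$. Moreover, $H_n(M;\mathbb Z)$ is free abelian, being a subgroup of the group of $n$-chains.

Suppose that $r=n$, and write $G$ as a union of lattices as in Lemma 3. Then $\Lambda^nG$ is the direct limit of copies of $\mathbb Z$ under multiplication by the indices $d_j\ge2$. This group has rank one and is not cyclic, so it is not free. This contradicts (6), and hence $r\le n-1$. ∎

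Theorem 1 can be read as a sharp lower bound. Among irreducible systems with contractible state space, the least number of states realizing a proper subgroup of finite rank $r$ is
$$n_{\min}=\begin{cases}\max\{1,r-1\}&\text{if it is finitely generated,}\\ r+1&\text{otherwise.}\end{cases}$$
For example, the scalings $2^k3^l$, $k,l\in\mathbb Z$, need one state, and the scalings $2^q$, $q\in\mathbb Q$, need two. The positive rational scalings have infinite rank, so invariance under all of them forces scale-invariance for every $n$.

For the normal form, we obtain the following.

**Corollary 1.** *Let (1) be irreducible. Then $\Gamma=\mathbb R$ in each of the following cases:*

1. *$X$ is contractible, and $\Gamma$ has rank at least $n+2$.*
2. *$X$ is convex, $y=x_n$, and $\Gamma$ has rank at least $n+1$.*
3. *$\Gamma$ has rank at least two, and there are a compact set $K\subset X$ and a compact interval $I$ of positive length such that every trajectory with constant input in $I$ eventually stays in $K$.*

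*If $f$ depends on the input, the system then admits the normal form near every state of an open dense set. The numbers $n+2$ and $n+1$ are optimal for every $n$.*

*Proof.* The first case and its optimality follow from Theorem 1.

In the second case, a proper $\Gamma$ would act freely and properly discontinuously on $h^{-1}(c)\times\mathbb R$, for any $c\in h(X)$. This is a contractible $n$-manifold, so the argument for (6) bounds the rank by $n$. Rank $n$ is attained by Lemma 2, with $h=x_n$ and the translation action from the proof of Theorem 1.

In the third case, $\Gamma$ is dense. Fix a trajectory $x(t)$ with constant input $v_0$ in the interior of $I$. Infinitely many $\gamma\in\Gamma$ satisfy $v_0+\gamma\in I$, and for each of them both $x(t)$ and $\rho_\gamma(x(t))$ eventually lie in $K$. Thus $K\times I$ meets its image under infinitely many group elements, and Lemma 4 gives $\Gamma=\mathbb R$.

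Finally, $E\equiv0$ would make $f$ independent of the input by (5). Otherwise, the analytic field $E$ is nonzero on an open dense set. ∎

## IV. Examples

### A. Phase oscillators invariant under $n+1$ scalings

Let $s_0,\ldots,s_n>1$ be multiplicatively independent, for example the first $n+1$ primes. On $\mathbb R^n$, with input $u>0$, consider
$$\dot x_j=1+\cos(j\theta),\qquad y=\sum_{j=1}^n\sin x_j,\qquad \theta=\frac{2\pi\log u-\sum_{j=1}^n x_j\log s_j}{\log s_0}.$$
Multiplying $u$ by $s_0$ does not change the equations. Multiplying it by $s_j$, $j\ge1$, is compensated by adding $2\pi$ to $x_j$.

We check the conditions of Lemma 2. The functions $1+\cos(j\theta)$ are linearly independent, which gives (a), and bounded, which gives (c). The function
$$\phi=\sum_{j=1}^n(1+\cos(j\theta))\cos x_j$$
attains its maximum $2n$ exactly when $\theta$ and all $x_j$ lie in $2\pi\mathbb Z$. These points form one orbit, which gives (b).

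The system is therefore irreducible, and its invariance group consists precisely of the scalings $s_0^{k_0}\cdots s_n^{k_n}$, $k_j\in\mathbb Z$. By Lemma 4, it admits the normal form near no state.

### B. A perfectly adapting integral feedback

A dense proper invariance group is compatible with perfect adaptation. On $\mathbb R^2$, with output $y$, consider
$$\dot x=y,\qquad \dot y=-y+\sin x+\sin\theta,\qquad \theta=\frac{2\pi\log u-x\log3}{\log2}.$$
For constant $u$, the function $\frac12y^2+\cos x-\frac{\log2}{\log3}\cos\theta$ is bounded below and has derivative $-y^2$. Since $y$ and $\dot y$ stay bounded, $y\to0$ from every initial condition. As in the first example, the system is invariant under all scalings $2^k3^l$.

The linear span of the constant-input fields contains $f_0=y\,\partial_x+(\sin x-y)\partial_y$ and $\sin\theta\,\partial_y$. At any state, choose the input such that $\sin\theta\ne0$. The second field and its bracket with $f_0$ are then independent, so the system is accessible.

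Suppose that $((x,y),0)\sim((x',y'),p)$. Along corresponding trajectories, $y=y'$, so $c=x'-x$ is constant. Comparing $\dot y$ for all current input values gives
$$\sin x=\sin(x+c),\qquad 2\pi p-c\log3\in2\pi\log2\cdot\mathbb Z.$$
By accessibility, $x$ can be moved through an interval. Hence $c=2\pi l$ and $p=k\log2+l\log3$, with $k,l\in\mathbb Z$. For $p=0$, this gives $c=0$, so the system is observable. By Lemma 1, its invariance group consists exactly of the scalings $2^k3^l$. By Corollary 1, no irreducible system on $\mathbb R^2$ whose output is a state can add a third prime without becoming scale-invariant.

### C. Invariance under all rational scalings

Neither contractibility nor observability can be dropped from Theorem 1. Let $G\subset\mathbb R$ be any countable subgroup, for example the logarithms of the positive rationals. The fundamental group of $\mathbb C\setminus\mathbb Z$ is free of countably infinite rank, so this surface has a connected regular covering $\Sigma$ with deck group $G$. Since $G$ acts properly discontinuously on $\Sigma$, the joint actions below are properly discontinuous as well.

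By the classification of noncompact surfaces [15], the orientable surface $\Sigma$ embeds in $\mathbb R^3$. A tubular neighborhood is an open subset of $\mathbb R^3$ which is diffeomorphic, and hence analytically diffeomorphic, to $\Sigma\times\mathbb R$. Let $G$ act on the first factor, and let $h$ be the projection onto the second. Lemma 2 gives an irreducible system with three states and invariance group exactly $G$.

Alternatively, apply Lemma 2 to $\Sigma$ itself, with $h$ the real part of the covering map. Lift the resulting system to the universal cover, which is analytically diffeomorphic to $\mathbb R^2$. Lifting preserves accessibility and the set of input-output behaviors. Thus, without observability, every countable subgroup occurs on $\mathbb R^2$.

## V. Discussion

For irreducible analytic systems on contractible state spaces, we determined how much of the Lie group in [12] has to be assumed: $n+2$ independent transformations and their inverses suffice, and $n+1$ do not. The obstruction is topological. Unless the invariance group is all of $\mathbb R$, it must act properly discontinuously on the $(n+1)$-dimensional space of states and input values.

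The systems below the threshold also limit what approximate invariance can reveal about a mechanism. Let $\Gamma$ be dense and proper, and let $p$ be arbitrary. By (5), the response to $v+p$ from $\rho_\gamma(x_0)$ equals the response to $v+p-\gamma$ from $x_0$. As $\gamma\to p$, the latter converges to the response to $v$, uniformly on bounded time intervals. Every scaling can thus be compensated to any desired accuracy on any finite horizon, although the normal form holds near no state.

Our examples are not intended as biochemical models. By the third case of Corollary 1, two independent scalings already suffice for irreducible models whose trajectories are ultimately bounded, uniformly over an interval of constant inputs. The higher threshold belongs to the general definition (2), which makes no stability assumption. We leave open the corresponding classifications for several inputs and for noncommuting input transformations.
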